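# Reinforcement Learning with Inadmissible Advice: Minimax Regret and Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicted action values can spare a reinforcement learner most of its exploration, much as a heuristic spares A\* most of a graph. The guarantees of Golowich and Moitra for such advice require nearly optimistic predictions at every state and leave polynomial gaps in the horizon. We determine the optimal regret up to logarithmic factors. With tolerance $\varepsilon$ and $m$ misleading predictions, the minimax regret over $K$ episodes of horizon $H$ is $\tilde\Theta(\min\{HK,\ \varepsilon HK+H\sqrt{mK}\})$. One efficient algorithm attains this rate for every $K$. It knows neither $\varepsilon$ nor $m$, and its regret does not depend on the number of states or actions. Its guarantee extends to arbitrary advice, with a term controlled by the largest underestimate along an optimal trajectory. We also determine the price of robustness: with $S$ states per step and $A$ actions, if the regret under exact advice is $B$, the best worst-case regret is $\tilde\Theta(H^3SAK/B)$. Both results build on a stochastic version of a recent suboptimality bound for A\* with reopening.

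## 1 Introduction

An agent that begins a task often has predicted action values from a simulator, an earlier task or a trained network. Without such advice, the minimax regret in episodic Markov decision processes (MDPs) is $\tilde\Theta(\min\{HK,\sqrt{H^3SAK}\})$ (Azar et al., 2017; Domingues et al., 2021; Zhang et al., 2024). The agent can treat the advice in three ways: (1) follow it and inherit its mistakes, (2) require it to be *admissible*, meaning never below the optimal values, and use it to limit exploration (Strehl et al., 2009), or (3) accept that it errs and seek regret that scales with its errors. This paper concerns the third.

Golowich and Moitra (2022) formulated this problem. They assume that the advice is an *approximate distillation*: every state has a nearly optimal action whose prediction is nearly optimistic. They then replace the number of state–action pairs by the number $m$ of *fooling* pairs. For a parameter $\lambda$, and up to logarithms and polynomial factors in $H$, their regret is $\varepsilon K+\sqrt{mK}+\sqrt{\lambda SAK}$ under this assumption and $\sqrt{SAK/\lambda}$ for arbitrary advice. The hidden factors exceed the minimax ones even when every pair fools. This leaves a basic question open: *What is the optimal regret in terms of the errors in the advice, and which errors matter?*

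Our starting point comes from heuristic search. Futuhi and Sturtevant (2025, Theorem 3) show that if A\* may reopen nodes, its suboptimality is at most the largest inadmissibility on one optimal path. Errors do not add up along that path, and errors elsewhere do not affect the bound. We prove a counterpart for stochastic transitions. It implies that a learner which keeps propagating its corrections backward has a reliable value at the start state, even when its other values are unreliable.

We use this fact in two ways. First, the learner can observe how far its rewards fall short of that start value and tune itself accordingly. This gives the minimax rate, a guarantee that needs no distillation, and a polylogarithmic bound when action gaps are large.

Second, one comparison of start values per episode is enough to protect against bad advice. This gives the optimal trade-off between the regret under exact advice and the worst-case regret. We prove matching lower bounds for both results.

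## 2 Background

We write $C$ and $c$ for positive absolute constants that may change between occurrences. The notation $\tilde O$ and $\tilde\Theta$ hides logarithmic factors. In our results these are powers of
$$L=8\log(3K^4H^3).$$

**Assumption 1 (Episodic model).** The states form disjoint countable layers $\mathcal S_1,\dots,\mathcal S_H$, followed by $\mathcal S_{H+1}=\{\bot\}$. There are $A<\infty$ actions. Playing a pair $z=(s,a)$ with $s\in\mathcal S_h$ produces an independent outcome $(r,s')\in[0,1]\times\mathcal S_{h+1}$ from an unknown law $P_z$. The start state $s_1^k\in\mathcal S_1$ of episode $k$ may depend on the past. The learner knows $K$ and can evaluate the advice $\tilde Q(z)\in[0,H-h+1]$.

A *value function* $w$ maps each $\mathcal S_h$ into $[0,H-h+1]$. Its backup is $Tw(z)=\mathbb E_z[r+w(s')]$. A policy $\pi$ has values $V^\pi$ and $Q^\pi=TV^\pi$, and the optimal values are $V^*$ and $Q^*$. The *gap* of $(s,a)$ is $V^*(s)-Q^*(s,a)$. If $R_k$ is the total reward of episode $k$, the regret is
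$$\mathrm{Reg}=\mathbb E\sum_{k=1}^K\big(V^*(s_1^k)-R_k\big).$$
By telescoping, this is also the expected sum of the gaps of all pairs played.

**Inadmissibility.** Since we maximize reward, advice is inadmissible when it is too low. Define the *capped value* by $W(\bot)=0$ and
$$W(s)=\max_a\min\{\tilde Q(s,a),\,TW(s,a)\}.$$
A planner that knew the MDP but treated the advice as a ceiling would compute $W$. The *inadmissibility* of the advice is
$$\Psi=\sup_{s\in\mathcal S_1}\big(V^*(s)-W(s)\big)\ \ge 0.$$

**Fooling pairs.** We measure overestimates against a reference function that appears only in the analysis.

**Definition 1.** Fix a value function $w$ and $\varepsilon\ge0$. A pair $(s,a)$ is *tempting* if $\tilde Q(s,a)\ge w(s)-\varepsilon$. A nonterminal state is *live* if tempting pairs can reach it from $\mathcal S_1$ with positive probability. We call $w$ an *$\varepsilon$-witness* if every live state $s$ has an action $a$ with
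$$\min\{\tilde Q(s,a),\,Tw(s,a)\}\ge w(s)-\varepsilon. \tag{1}$$
The *fooling set* $F(w,\varepsilon)$ consists of the tempting pairs $z$ at live states with $\tilde Q(z)>Tw(z)+4\varepsilon$.

The advice is an $\varepsilon$-approximate distillation in the sense of Golowich and Moitra exactly when (1) holds at every state with $w=V^*$. Each pair in $F(V^*,\varepsilon)$ either is tempting with gap above $2\varepsilon$, or has advice above $V^*(s)+2\varepsilon$. It is therefore also fooling in their sense, with tolerances $(\varepsilon,2\varepsilon)$.

Having a witness places no restriction on the advice, because $W$ is always a $0$-witness.

**Preliminaries for the regret analysis.** For $x\in\mathbb R^n$, let $\bar x$ be its mean and let $v(x)=\frac1n\sum_i(x_i-\bar x)^2$. We use Bernstein's inequality and its empirical form (Audibert et al., 2009, Theorem 1).

**Proposition 1.** *Let $X_1,\dots,X_n\in[0,b]$ be i.i.d. with mean $\mu$ and variance $\sigma^2$, and let $u>0$.*

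*(a) With probability at least $1-e^{-u}$, we have $\bar X\le\mu+\sigma\sqrt{2u/n}+bu/n$.*

*(b) With probability at least $1-3e^{-u}$, we have $|\bar X-\mu|\le\sqrt{2v(X)u/n}+3bu/n$.*

Appendix A discusses earlier work, and Appendices C–E contain the proofs.

## 3 Regret Analysis

We begin with the stochastic version of the bound for A\*.

**Lemma 1.** *For every deterministic Markov policy $\pi$ and every state $s$,*
$$V^\pi(s)-W(s)\le\mathbb E^\pi\Big[\max_h\big(Q^\pi(z_h)-\tilde Q(z_h)\big)_+\Big],$$
*where $z_h$ ranges over the trajectory from $s$. Moreover, if $V^*$ is an $\varepsilon$-witness, then $\Psi\le\varepsilon H$.*

For optimal $\pi$ and deterministic transitions, the right side is the quantity of Futuhi and Sturtevant, with rewards in place of costs. In particular, underestimating every optimal action by $\varepsilon$ gives only $\Psi\le\varepsilon$.

Our main theorem concerns Algorithm 1, which is described in Section 4.

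**Theorem 1.** *For every MDP, every advice, every $\varepsilon\ge0$ and every $\varepsilon$-witness $w$, Algorithm 1 satisfies*
$$\mathrm{Reg}\le K\Psi+C\big(\varepsilon HK+H\sqrt{mKL^3}\big),\qquad m=\max\{1,|F(w,\varepsilon)|\}.$$
*The algorithm is not given $w$, $\varepsilon$, $m$ or $\Psi$.*

**Remarks on the choice of witness.** For an $\varepsilon$-approximate distillation, take $w=V^*$. Lemma 1 then gives
$$\mathrm{Reg}=O(\varepsilon HK)+\tilde O\big(H\sqrt{mK}\big). \tag{2}$$
There is no additive term such as $Hm^2$, and the state space may be infinite.

For arbitrary advice, take $w=W$ and $\varepsilon=0$. The regret is then at most $K\Psi+\tilde O(H\sqrt{mK})$. For example, suppose $\tilde Q\ge Q^\pi$ for some policy $\pi$, with equality outside $m$ pairs. Lemma 1 gives $W\ge V^\pi$, so $TW\ge Q^\pi$ and only those $m$ pairs can fool. The regret is thus $K$ times the suboptimality of $\pi$ from the start states, plus $\tilde O(H\sqrt{mK})$. This holds however poor $\pi$ is elsewhere.

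The same algorithm also adapts to gaps.

**Theorem 2.** *Suppose $V^*$ is a $0$-witness, and let $m=\max\{1,|F(V^*,0)|\}$. If every suboptimal pair in $F(V^*,0)$ has gap at least $\Delta\in(0,H]$, then Algorithm 1 satisfies $\mathrm{Reg}\le CH^2mL^3/\Delta$.*

### 3.1 Robustness to arbitrary advice

The term $K\Psi$ is linear in $K$. In a finite MDP it can be limited by additional exploration.

**Theorem 3.** *Suppose every layer has at most $S$ states, and let $\gamma\in(0,H]$. In the notation of Theorem 1, Algorithm 2 satisfies*
$$\mathrm{Reg}\le K\min\{\Psi,\gamma\}+C\big(\varepsilon HK+H\sqrt{mKL^3}\big)+\frac{CH^3SAL^3}{\gamma}.$$
*If $\tilde Q=Q^*$, the last term alone bounds the regret.*

Given a budget $B$ with $CH^2SAL^3\le B\le\sqrt{H^3SAK}$, choose $\gamma=CH^3SAL^3/B$. The regret under exact advice is then at most $B$. For arbitrary advice, the witness $W$ has $m\le SAH$, so the regret is $\tilde O(H^3SAK/B)$.

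## 4 Learning Framework

The learner should correct the fooling entries while leaving the other tempting entries alone, although it cannot tell them apart in advance.

**Capped backups.** For $x\in[0,H]^n$, define
$$\Phi(x)=\bar x+\max\Big\{\sqrt{v(x)L/n},\ HL/n\Big\}.$$
This is a monotone bonus of the kind introduced by Zhang et al. (2021). Write $\Phi_{z,n}(f)$ for $\Phi$ applied to $(r_i+f(s_i'))_{i\le n}$, where $(r_i,s_i')$ are the first $n$ outcomes of $z$.

Let $n_k(z)$ be the largest power of two not exceeding the number of plays of $z$ before episode $k$. Set $n_k(z)=0$ if there were none. Given a *slack* $\kappa_k\ge0$, put $U_k(\bot)=0$ and
$$U_k(z)=\begin{cases}\tilde Q(z),&n_k(z)=0,\\ \min\{\tilde Q(z),\ \kappa_k+\Phi_{z,n_k(z)}(U_k)\},&n_k(z)\ge1,\end{cases}\qquad U_k(s)=\max_aU_k(s,a). \tag{3}$$
The learner plays greedily. It solves (3) again in every episode, so each correction reaches the pairs known to lead to it. This plays the role of reopening. An episode takes $O(KHA)$ arithmetic operations and advice evaluations.

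**Tuning the slack.** With too little slack, small errors accumulate through (3). With too much, the learner loses up to $H\kappa_k$ per episode. Call $p_k=U_k(s_1^k)$ the *promise* of episode $k$. With high probability it is at least $V^*(s_1^k)-\Psi$ for every slack, so the observed shortfall $p_k-R_k$ accounts for all regret beyond $\Psi$. We set
$$D_k=\max_{0\le t\le k}\sum_{j\le t}(p_j-R_j),\qquad \kappa_k=\frac1K\Big\lfloor\frac{D_{k-1}}{2H}\Big\rfloor. \tag{4}$$
The sum runs over the episodes that this learner plays. Since $D_k\le HK$, the slack lies in $\{0,1/K,\dots,1\}$. It is nondecreasing and satisfies $H\kappa_k\le D_K/(2K)$.

**Checking the advice.** Algorithm 2 also maintains a second learner, with its own data, zero slack and the trivial advice $H-h+1$. That learner plays only when its promise exceeds the promise of the first learner by more than $\gamma$.

## 5 Lower Bounds

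This section answers two questions. *(1) Can either term of (2) be reduced? (2) Can a learner pay less for inadmissibility without paying more under exact advice?*

**Theorem 4.** *Let $H,m\ge2$, $K\ge1$ and $\varepsilon\in[0,1]$. For every learner there are a finite MDP with two actions, a sequence of start states, and advice $\tilde Q\ge Q^*$ with $|F(V^*,\varepsilon)|\le m$, such that*
$$\mathrm{Reg}\ge c\big(\varepsilon HK+H\min\{\sqrt{mK},K\}\big).$$

Admissible advice is a distillation. Together with (2), the theorem therefore gives the minimax rate $\tilde\Theta(\min\{HK,\varepsilon HK+H\sqrt{mK}\})$ over MDPs of all sizes. For $\varepsilon=0$ and $K\ge m$, the instances in the proof have regret $\Omega(H^2m/\Delta)$, which matches Theorem 2.

**Theorem 5.** *Let $H\ge6$, $A\ge2$ and $4\le S\le A^{\lfloor H/3\rfloor-1}$. Suppose a learner has regret at most $B>0$ on every MDP of these dimensions when $\tilde Q=Q^*$. Then for every*
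$$0<\psi\le c\min\{H,\ H^3SA/B\}$$
*there is an instance with $\Psi=\psi$ and $F(W,0)=\emptyset$ on which its regret is at least $\psi K/2$.*

The trade-off in Section 3.1 is therefore optimal up to logarithmic factors, and so is the linear dependence on $\Psi$ below the threshold.

## 6 Conclusion and Future Work

We determined the minimax regret of episodic reinforcement learning with value advice, and the cost of making it robust, up to logarithmic factors. Underestimates lower the learner's start value by at most their expected maximum along an optimal trajectory. Correcting $m$ fooling entries costs as much as learning an MDP with $m$ pairs.

Three questions remain. We have not optimized the logarithmic factors. Theorem 2 uses the smallest gap in the fooling set, so it is not directly comparable with the bounds of Golowich and Moitra that sum over individual gaps. Finally, a neural predictor may repeat one error at many states, and it would be useful to charge such an error only once.

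# Appendix

## A Related Work

Harris (1974) bounded the suboptimality of A\* under uniformly bounded heuristic error. Valenzano et al. (2014) and Sakaue and Oki (2022) bound it by a sum of inconsistencies along an optimal path. Futuhi and Sturtevant (2025) replace that sum by a maximum when nodes are reopened, and use it to study the learning of heuristics. They do not consider stochastic transitions or regret.

Correcting a heuristic while acting goes back to Korf (1990) and Barto et al. (1995). Strehl et al. (2009) give PAC bounds with admissible initial values. Mann and Choe (2012) weaken admissibility to a condition on one action per state. Gupta et al. (2022) cap optimistic values with a shaping function. The closest work is Golowich and Moitra (2022), to whom the problem, distillation and fooling sets are due. Their guarantee also has a side condition on states with several optimal actions, which we do not need. Li et al. (2023) study value advice through competitive ratios.

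Several of our tools are borrowed. The monotone bonus follows Zhang et al. (2021). Lemma 5 adapts the counting of sample-size profiles from Zhang et al. (2024). Tuning by observed rewards is related to regret balancing (Pacchiano et al., 2020). Theorem 5 combines the bandit argument of Lattimore (2015) with a construction in the style of Domingues et al. (2021). The new steps are the witness formulation, the slack rule (4), the comparison of promises, and Lemma 4, which confines the profile count to the unknown fooling set.

## B Pseudocode

**Algorithm 1.** Set $D_0=0$. In episode $k$:

1. Observe $s_1^k$. Compute $\kappa_k$ by (4), $U_k$ by (3), and $p_k=U_k(s_1^k)$.
2. For $h=1,\dots,H$, play an action maximizing $U_k(s_h,\cdot)$ and store the outcome.
3. Update $D_k$ by (4).

**Algorithm 2.** Maintain Algorithm 1 and a second copy with advice $H-h+1$ and slack fixed at zero. In episode $k$:

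1. Compute their promises $p_k$ and $p_k'$ at $s_1^k$.
2. If $p_k'>p_k+\gamma$, the second copy plays. Otherwise the first copy plays.
3. Only the copy that played records the episode.

## C Proofs for the Capped Values

**Proof of Lemma 1.** Let $d=V^\pi-W$ and $z=(s,\pi(s))$. Since $W(s)\ge\min\{\tilde Q(z),TW(z)\}$,
$$d(s)\le\max\{Q^\pi(z)-\tilde Q(z),\ \mathbb E_z\,d(s')\}.$$
We have $\max\{a,\mathbb EX\}\le\mathbb E\max\{a,X\}$ and $d(\bot)=0$. Backward induction gives the first claim.

For the second claim, we show that $W(s)\ge V^*(s)-\varepsilon(H-h+1)$ at each live $s\in\mathcal S_h$. The pair $z$ supplied by (1) has $\tilde Q(z)\ge V^*(s)-\varepsilon$, so its successors are live or terminal. By induction,
$$TW(z)\ge Q^*(z)-\varepsilon(H-h)\ge V^*(s)-\varepsilon(H-h+1).$$
Both terms of the minimum in the definition of $W(s)$ are thus large enough. ∎

**Lemma 2.** *For $x,y\in[0,H]^n$, we have $\Phi(y)-\Phi(x)\le\max_i(y_i-x_i)$.*

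**Proof.** Where the second term attains the maximum in $\Phi$, each partial derivative of the resulting formula is $1/n$. Where the first term attains it, $\sqrt{v(x)}\ge H\sqrt{L/n}$, and the $i$th partial derivative is
$$\frac1n\Big(1+\sqrt{\frac Ln}\,\frac{x_i-\bar x}{\sqrt{v(x)}}\Big)\ge0.$$
In both cases the derivatives are nonnegative and sum to one. Since $v$ is quadratic along the segment from $x$ to $y$, the segment splits into finitely many pieces, each covered by one formula. Integrating along it proves the claim. ∎

From now on, give every pair an independent infinite *tape* of i.i.d. outcomes, which the learner reads in order. In Algorithm 2, each copy has its own tapes. The lemmas below apply to either copy, and allow it to skip episodes according to the history so far.

**Lemma 3.** *Fix a value function $w$. Let $E_w$ be the event that $\Phi_{z,n}(w)\ge Tw(z)$ for every pair $z$ that the learner ever plays and every $1\le n\le K$. Then $\Pr(E_w)\ge1-(KH)^{-2}$.*

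**Proof.** Apply Proposition 1(b) with $u=L/8$. Its deviation bound is at most $\frac12\sqrt{vL/n}+\frac12HL/n$, which is at most the bonus in $\Phi$. When the $j$th distinct pair is first selected, its tape is unread, so it is i.i.d. conditionally on the past. A union bound over $j\le KH$ and $n\le K$ gives failure probability at most $3K^2He^{-L/8}=(KH)^{-2}$. ∎

Fix an $\varepsilon$-witness $w$, and put $F=F(w,\varepsilon)$ and $m=\max\{1,|F|\}$. A *profile* $\nu$ assigns to each pair in $F$ either zero or a power of two not exceeding $K$. Let $U^{\nu,\kappa}$ solve (3) with slack $\kappa$, sample sizes $\nu$ on $F$, and sample size zero elsewhere. This function depends only on the tapes of $F$.

**Lemma 4.** *Suppose $E_w$ holds and $\kappa_k\ge5\varepsilon$. At every live state $s$:*

*(i) $U_k(s)\ge w(s)-\varepsilon$, and every greedy pair is tempting;*

*(ii) $U_k(z)=\tilde Q(z)$ for every tempting pair $z\notin F$ at $s$;*

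*(iii) $U_k(s)=U^{\nu,\kappa_k}(s)$, where $\nu$ is the restriction of $n_k$ to $F$.*

**Proof.** We use backward induction. All the value functions vanish at $\bot$.

Let $z$ be tempting at $s$. Its successors are live or terminal, so $U_k\ge w-\varepsilon$ there. If $n=n_k(z)\ge1$, then Lemma 2 and $E_w$ give
$$\kappa_k+\Phi_{z,n}(U_k)\ge\kappa_k+\Phi_{z,n}(w)-\varepsilon\ge Tw(z)+4\varepsilon.$$
Hence $U_k(z)\ge\min\{\tilde Q(z),Tw(z)+4\varepsilon\}$, and this also holds when $n=0$. Part (ii) follows from the definition of $F$.

Applying the same bound to the pair in (1) gives $U_k(s)\ge w(s)-\varepsilon$. A pair that is not tempting has value at most $\tilde Q(z)<w(s)-\varepsilon$, so it is not greedy. This proves (i).

The two recursions in (iii) agree on the pairs of $F$ by induction, and on the other tempting pairs by (ii). In both recursions, the remaining pairs have value below $w(s)-\varepsilon$ and do not affect the maximum. ∎

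Take $w=W$ and $\varepsilon=0$ in part (i). On $E_W$, for every slack,
$$p_k\ge W(s_1^k)\ge V^*(s_1^k)-\Psi. \tag{5}$$

## D Proofs of the Regret Bounds

Let $J=\lfloor\log_2K\rfloor+1$, so that $J\le\min\{K,L\}$. Let $\sigma_z^2(f)$ be the variance of $r+f(s')$ under $P_z$.

The function $U_k$ depends on the samples used to back it up. We handle this dependence by giving each fooling pair its own confidence parameter and bounding only the sum of these parameters.

**Lemma 5.** *Suppose $m\le K$. With probability at least $1-(KH)^{-2}$, there are numbers $\xi_z\ge L$ with $\sum_{z\in F}\xi_z\le CmL^2$ such that*
$$\Phi_{z,n}(f)\le Tf(z)+3\sigma_z(f)\sqrt{\xi_z/n}+2H\xi_z/n \tag{6}$$
*for every $z\in F$, every power of two $n\le K$, and every $f=U^{\nu,\kappa}$ with $\kappa\in\{0,1/K,\dots,1\}$ and $\nu$ a profile that occurs during the run.*

**Proof.** Assume $F\ne\emptyset$.

*A fixed function.* Fix $z,n,f$ and $u\ge L$. Let $X_i=r_i+f(s_i')$ have mean $\mu$ and variance $\sigma^2$. The variables $(X_i-\mu)^2$ lie in $[0,H^2]$ and have variance at most $H^2\sigma^2$. By two applications of Proposition 1(a), with probability at least $1-2e^{-u}$,
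$$\bar X\le\mu+\sigma\sqrt{2u/n}+Hu/n,\qquad v(X)\le\frac1n\sum_i(X_i-\mu)^2\le\big(\sigma+H\sqrt{u/n}\big)^2.$$
The bonus is then at most $\sigma\sqrt{u/n}+Hu/n$. So (6) holds with $u$ in place of $\xi_z$.

*A fixed chain.* Order the profiles coordinatewise and fix a maximal chain. It contains $mJ+1$ profiles. Let $\xi_z$ be the least number at least $L$ for which (6) holds for all $n$, all $\kappa$ and all $\nu$ in the chain. There are at most $(mJ+1)(K+1)J\le4K^4$ such triples.

List $F$ from the last layer to the first. On the successors of $z$, each $U^{\nu,\kappa}$ is determined by the tapes of pairs earlier in the list. Conditionally on those tapes, for $t\ge0$,
$$\Pr(\xi_z>L+t)\le8K^4e^{-L-t}\le e^{-t}.$$
The conditional expectation of $e^{(\xi_z-L)/2}$ is therefore at most $2$. Each $\xi_z$ depends only on its own tape and earlier ones, so
$$\mathbb E\exp\Big(\tfrac12\sum_{z\in F}(\xi_z-L)\Big)\le2^m.$$

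*All chains.* A maximal chain is specified by the coordinate raised at each step, so there are at most $m^{mJ}$ of them. By Markov's inequality and a union bound, with probability at least $1-(KH)^{-2}$ every maximal chain satisfies
$$\sum_z\xi_z\le mL+2\log\big(2^m\,m^{mJ}(KH)^2\big)\le CmL^2.$$
The profiles of the run are nondecreasing, so they lie in one maximal chain. ∎

The next lemma bounds the shortfall on selected suffixes of episodes. Let $\mathcal F_{k,h}$ be the history up to and including the choice of the $h$th action of episode $k$.

**Lemma 6.** *For each episode $k$, let $\tau_k\in\{1,\dots,H,\infty\}$ be a stopping time for $(\mathcal F_{k,h})_h$. Suppose $\tau_k=\infty$ whenever the learner does not play or $\kappa_k<5\varepsilon$. Put $\mathcal K=\{k:\tau_k\le H\}$, $N=\mathbb E|\mathcal K|$, $\Lambda=mL^3$ and*
$$Z=\max_{0\le t\le K}\ \sum_{k\in\mathcal K,\,k\le t}\Big(U_k(s^k_{\tau_k})-\sum_{h\ge\tau_k}r_h^k-H\kappa_k\Big).$$
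*Then $\|Z\|_2:=(\mathbb EZ^2)^{1/2}\le CH(\sqrt{\Lambda N}+\Lambda)$.*

**Proof.** Since $0\le Z\le HK$, we may assume $m\le K$. Call step $(k,h)$ *active* if $\tau_k\le h\le H$. Dropping the episode index, define
$$Y_h=\sum_{i<h}r_i+U_k(s_h)\in[0,H],\qquad g_h=U_k(s_h)-TU_k(z_h).$$
Given $\mathcal F_{k,h}$, the variable $Y_{h+1}$ has mean $Y_h-g_h$ and variance $\sigma_h^2=\sigma_{z_h}^2(U_k)$. Let
$$G=\sum_{\text{active}}(g_h-\kappa_k)_+,\qquad \Gamma=\sum_{\text{active}}\sigma_h^2.$$

The $k$th summand in $Z$ is $Y_{\tau_k}-Y_{H+1}-H\kappa_k$. By telescoping, $Z$ is at most $G$ plus the running maximum of a martingale whose conditional variances sum to $\Gamma$. Doob's inequality gives
$$\|Z\|_2\le\|G\|_2+2\sqrt{\mathbb E\Gamma}. \tag{7}$$

*Bounding the variance.* We have
$$\sigma_h^2=\mathbb E[Y_{h+1}^2\mid\mathcal F_{k,h}]-(Y_h-g_h)^2\le\mathbb E[Y_{h+1}^2\mid\mathcal F_{k,h}]-Y_h^2+2H(g_h)_+.$$
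Sum over the active steps and take expectations. The squares telescope within each episode, and $(g_h)_+\le(g_h-\kappa_k)_++1$. Therefore
$$\mathbb E\Gamma\le3H^2N+2H\|G\|_2. \tag{8}$$

*Bounding the residuals.* Suppose that $E_w$ and the event of Lemma 5 hold. By Lemma 4(i), every active step plays a tempting pair at a live state. There are three cases.

1. If $z_h\notin F$, then $U_k(s_h)=\tilde Q(z_h)\le Tw(z_h)+4\varepsilon\le TU_k(z_h)+5\varepsilon$. Thus $g_h\le\kappa_k$.
2. If $z_h\in F$ and $n_k(z_h)=0$, then $g_h\le H$. This happens at most once per pair.
3. If $z_h\in F$ and $n=n_k(z_h)\ge1$, then (3), Lemma 4(iii) and (6) give $g_h-\kappa_k\le3\sigma_h\sqrt{\xi_{z_h}/n}+2H\xi_{z_h}/n$.

A pair is played at most $n$ times with sample size $n\ge1$, so the sum of $1/n$ over those plays is at most $J$. By Cauchy–Schwarz,
$$G\le Hm+3\Big(\Gamma J\sum_z\xi_z\Big)^{1/2}+2HJ\sum_z\xi_z\le C\big(\sqrt{\Lambda\Gamma}+H\Lambda\big).$$

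The two events fail with probability at most $2(KH)^{-2}$, and $G\le H^2K$ always. Using (8),
$$\|G\|_2^2\le C\big(\Lambda\,\mathbb E\Gamma+H^2\Lambda^2\big)\le C\big(H^2\Lambda N+H\Lambda\|G\|_2+H^2\Lambda^2\big).$$
Solving this quadratic inequality gives $\|G\|_2\le CH(\sqrt{\Lambda N}+\Lambda)$. Then (8) gives $\mathbb E\Gamma\le CH^2(N+\Lambda)$, and (7) completes the proof. ∎

**Proof of Theorem 1.** Apply Lemma 6 with $\tau_k=1$ in every played episode with $\kappa_k\ge5\varepsilon$, and $\tau_k=\infty$ otherwise.

Let $k_0$ be the last episode with $\kappa_k<5\varepsilon$, or $0$ if there is none. One episode raises $D_k$ by at most $H$, so (4) gives $D_{k_0}\le10\varepsilon HK+3H$. The set $\mathcal K$ consists of the played episodes after $k_0$, and $\sum_kH\kappa_k\le D_K/2$. Hence
$$D_K\le10\varepsilon HK+3H+Z+D_K/2.$$
It follows that
$$\|D_K\|_2\le C\big(\varepsilon HK+H\sqrt{\Lambda K}\big). \tag{9}$$
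For $\Lambda\le K$ this uses Lemma 6 with $N\le K$. For $\Lambda>K$ it follows from $D_K\le HK$.

Finally, (5) and Lemma 3 give
$$\mathrm{Reg}=\mathbb E\sum_k\big(V^*(s_1^k)-p_k\big)+\mathbb E\sum_k(p_k-R_k)\le K\Psi+1+\mathbb ED_K.$$
Together with (9), this proves the theorem. ∎

**Proof of Theorem 2.** Take $w=V^*$ and $\varepsilon=0$. Let $\tau_k$ be the first step of episode $k$ that plays a pair with gap at least $\Delta$.

On $E_{V^*}$, every played pair is tempting and lies at a live state. If such a pair is suboptimal, then $\tilde Q(z)\ge V^*(s)>Q^*(z)$, so it belongs to $F$ and has gap at least $\Delta$. The steps before $\tau_k$ therefore contribute at most $H^2K(KH)^{-2}\le1$ to the regret in total.

The remaining regret is
$$\rho=\mathbb E\sum_{k\in\mathcal K}\Big(V^*(s^k_{\tau_k})-\sum_{h\ge\tau_k}r_h^k\Big).$$
This equals the expected sum of gaps at active steps, so $\rho\ge\Delta N$. By Lemma 4(i), $V^*\le U_k$ at the visited states on $E_{V^*}$. Hence
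$$\rho\le1+\mathbb EZ+\frac{\mathbb E\big[\,|\mathcal K|\,D_K\big]}{2K}\le CH\big(\sqrt{\Lambda N}+\Lambda\big).$$
The last step uses Lemma 6, Cauchy–Schwarz, (9) and $\mathbb E|\mathcal K|^2\le KN$. Substituting $N\le\rho/\Delta$ and using $\Delta\le H$ gives $\rho\le CH^2\Lambda/\Delta$. ∎

**Proof of Theorem 3.** For the second copy, $V^*$ is a $0$-witness with at most $SAH$ fooling pairs. Let $\mathcal K'$ be the set of episodes it plays, and put $N'=\mathbb E|\mathcal K'|$ and $\Lambda'=SAHL^3$. By Lemma 6,
$$\mathbb E\sum_{k\in\mathcal K'}(p_k'-R_k)-\gamma N'\le CH\big(\sqrt{\Lambda'N'}+\Lambda'\big)-\gamma N'\le\frac{CH^2\Lambda'}{\gamma}. \tag{10}$$
The last step maximizes over $N'$ and uses $\gamma\le H$.

With probability at least $1-2(KH)^{-2}$, both $p_k\ge V^*(s_1^k)-\Psi$ and $p_k'\ge V^*(s_1^k)$ hold for all $k$. Write $\psi=\min\{\Psi,\gamma\}$. On this event, the selection rule gives
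$$V^*(s_1^k)-p_k\le\psi\quad(k\notin\mathcal K'),\qquad V^*(s_1^k)-p_k'\le\min\{0,\Psi-\gamma\}=\psi-\gamma\quad(k\in\mathcal K').$$
Off the event, each of these inequalities fails by at most $2H$. Therefore
$$\mathrm{Reg}\le K\psi+4+\mathbb ED_K+\Big(\mathbb E\sum_{k\in\mathcal K'}(p_k'-R_k)-\gamma N'\Big).$$
The proof of (9) allows skipped episodes, so (9) and (10) give the first claim.

If $\tilde Q=Q^*$, then $\psi=0$. By Lemma 4(i), the first copy plays only optimal actions on its event $E_{V^*}$, so its episodes contribute at most $1$ to the regret. The episodes of the second copy contribute at most $4$ plus the bound in (10). ∎

## E Proofs of the Lower Bounds

For $\theta\le1/4$, the relative entropy between Bernoulli laws with means $\frac12-\theta$ and $\frac12+\theta$, in either order, is at most $4\theta^2/(\frac14-\theta^2)\le22\theta^2$. We combine this with the chain rule and Pinsker's inequality.

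**Proof of Theorem 4.** It suffices to obtain each term on a separate family of instances.

*The linear term.* Take $K$ disjoint chains of length $H$, and start each episode on a new chain. At each state, both actions lead to the next state of the chain. One action, chosen independently and uniformly, pays $\varepsilon$, and the other pays $0$.

Set $\tilde Q(s,a)=\varepsilon(H-h+1)$ on layer $h$. Then $0\le\tilde Q-Q^*\le\varepsilon$, so $F(V^*,\varepsilon)$ is empty. No state is visited twice, and the advice does not reveal the better action. The average regret over the family is $\varepsilon HK/2$.

*The square-root term.* Put $b=\min\{\lfloor m/2\rfloor,K\}$, $n=\lfloor K/b\rfloor$ and $\theta=1/(8\sqrt n)$. There are $b$ start states, each presented $n$ times during the first $bn$ episodes. The first action leads either to a chain with total reward $H-1$ or to a chain with reward $0$. At each start state, the two actions reach the rewarding chain with probabilities $\frac12+\theta$ and $\frac12-\theta$, in an independent uniformly random order.

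The advice is $H$ at the start states and exact elsewhere. It is admissible, and at most $2b\le m$ pairs fool.

Fix the orders at all but one start state. The two possible laws of the first $bn$ episodes have relative entropy at most $22n\theta^2<1/2$, so their total variation distance is at most $1/2$. On average, each visit to that state therefore selects the worse action with probability at least $1/4$. The gap of that action is $\Delta=2\theta(H-1)$. Summing over start states, the average regret is at least
$$\frac{bn\Delta}{4}=\frac{b(H-1)^2}{64\Delta}=\frac{b\sqrt n\,(H-1)}{16}\ge cH\min\{\sqrt{mK},K\}.$$
Some member of each family has at least the average regret. ∎

**Proof of Theorem 5.** Let $H'=\lfloor H/3\rfloor$ and $\theta=\psi/H'$. For small enough $c$, we have $\theta\le1/4$.

*Construction.* There is one start state. Every later layer has a good and a bad state, which lead to the good and the bad state of the next layer, respectively. The good state pays $1$ in each of the last $H'$ layers. All other rewards are zero.

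At the start, the first action leads to the good or the bad state with equal probability. The other actions enter a deterministic tree with $S-2$ leaves in layer $H'+1$. Each leaf begins a corridor that runs through layer $2H'$. In a corridor, the first action moves forward, or to the bad state at the end. Each other action is an *exit*, which leads at random to the good or the bad state. The number of exits is
$$M=(S-2)(A-1)H'\ge\max\{4,\ SAH/24\}.$$

In instance $0$, every exit reaches the good state with probability $\frac12-\theta$. Instance $i$ raises this probability to $\frac12+\theta$ at exit $i$ only. In all instances, the advice is the optimal action-value function of instance $0$.

In instance $i$, the backup of $V_0^*$ is at least the advice at every pair. Backward induction gives $W=V_0^*$. Hence $F(W,0)=\emptyset$ and $\Psi=\theta H'=\psi$.

*Regret.* Let $N_i$ count the episodes that use exit $i$. In instance $0$ the advice is exact, and each episode that uses an exit costs $\psi$ in expectation. Thus $\sum_i\mathbb E_0N_i\le\min\{K,B/\psi\}$, and some exit $i$ satisfies
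$$\mathbb E_0N_i\le\min\Big\{\frac K4,\ \frac{B}{\psi M}\Big\}.$$
The relative entropy between the laws of the run in instances $0$ and $i$ is at most
$$22\theta^2\,\mathbb E_0N_i\le\frac{22\psi B}{H'^2M}\le\frac18$$
for small enough $c$. Their total variation distance is at most $1/4$, so $\mathbb E_iN_i\le K/2$. In instance $i$, each episode that avoids exit $i$ costs at least $\psi$ in expectation. The regret is therefore at least $\psi K/2$. ∎
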